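# Long Term Dependencies Between All Pairs of Positions in Multidimensional Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stable and Leaky cells of Leifert et al. can store one chosen input over a long distance in a multidimensional recurrent network without an exploding gradient. We ask whether one setting of the gates can do this for all pairs of positions. Our measure is the *spread*: the ratio of the largest truncated gradient on a $D$-dimensional grid of side $n$ to the smallest one over distances up to $n$. Gate activations may be chosen freely at every position.

For cells with $m$ state variables, order $k$ and nonnegative one-step derivatives, we determine the exact exponential rate of the best possible spread. For fixed $D,m,k$, a subexponential spread is attainable if and only if $mk\ge D$, and a polynomial spread is then attainable too. For the LSTM, Stable and Leaky cells the spread is at least $D^n$, up to a polynomial factor.

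Negative gates remove this obstruction. We give an explicit pattern of forget gates $\pm1$ for which all truncated gradients of the scalar first order LSTM cell are polynomially bounded. A small perturbation of this pattern has polynomial spread. For $D\geq2$, a polynomial loss is unavoidable in scalar first order cells.

## 1. Introduction

Recurrent neural networks learn long term dependencies by carrying gradients over many steps. In one dimension, a long short-term memory (LSTM) cell with an open forget gate does this for all pairs of times at once (Hochreiter and Schmidhuber, 1997; Gers et al., 2000). Graves et al. (2007) extended the cell to the multidimensional (MD) case. Leifert et al. (2016) showed that the gradient of this extension can explode, because exponentially many paths join two positions. They proposed cells whose gradient never explodes and which can still preserve an input. The gate activations that preserve it, however, are chosen for that one input.

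In this paper we determine how far this guarantee can be extended to all pairs of positions. Leifert et al. observed that dividing the forget gates by $D$ makes the gradient vanish quickly along some paths. We show that no scalar first order cell with their non-exploding property has a better exponential rate, even if it is nonlinear and its gates vary arbitrarily over the grid. We then study three ways out: more state variables, a higher order, and negative gates.

Section 2 recalls the known cells, and Section 3 defines the spread. In Section 4 we prove a lower bound for all cells with nonnegative one-step derivatives. In Section 5 we attain its exponential rate with a generalized Leaky cell. In Section 6 we show that signs alone bring the MD LSTM cell from exponential to polynomial spread, and we prove three limits of this approach. The proofs are in Appendix A.

## 2. Previous Work

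Following Leifert et al. (2016), we call a position $p\in\mathbb N_0^D$ a *date*. We write $u_1,\dots,u_D$ for the unit vectors, $p\le q$ for the componentwise order, and $p<q$ if also $p\ne q$. States outside the grid are zero.

### 2.1 The MD LSTM and Its Stable Variants

The internal state of the MD LSTM cell is
$$s^p=y_\iota^p\,y_{in}^p+\sum_{d=1}^D y_{\phi,d}^p\,s^{p-u_d}, \tag{1}$$
with input $y_{in}^p$, input gate $y_\iota^p$ and forget gates $y^p_{\phi,d}\in(0,1)$. The *truncated gradient* treats inputs and gate activations as constants. All gradients in this paper are truncated.

The Stable cell replaces $y^p_{\phi,d}$ by $y^p_\phi\lambda_d^p$, where the $\lambda_d^p$ are positive and sum to one. The Leaky and LeakyLP cells also set $y^p_\iota=1-y^p_\phi$. These three cells have a *not exploding gradient* (NEG): $\partial s^q/\partial s^p\in[0,1]$ for all gate activations. They also allow a *not vanishing gradient* (NVG): for given $p_{in}\le p_{out}$, suitable activations preserve the input at $p_{in}$ throughout the box between these dates and suppress all other inputs.

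### 2.2 Cells with More Than One State

Later architectures reach all pairs of dates in an image by keeping two states per date. 2DMamba scans the rows and then the columns (Zhang et al., 2024). The pLSTM of Pöppel et al. (2025) places its states on the edges of the grid. Its P-mode normalizes the transitions and in effect propagates along a line. Its D-mode deletes transitions until paths are unique, and then reaches a whole quadrant without decay.

These constructions show that one state per dimension is enough. We know of no earlier result on whether it is needed when the gates vary with the date. The summed-area table (Crow, 1984) uses a single state, but it subtracts a diagonal neighbour, which is not available in (1).

### 2.3 Cancellation Between Paths

Negative transition coefficients have been used for state tracking in one dimension (Grazzi et al., 2025). Sums over directed lattice paths with random signs are studied in physics (see Baldwin et al., 2018).

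The work closest to Section 6 concerns directed paths with the complex phases of a uniform magnetic field. For suitable irrational flux, these path sums grow only like a power of the length (Fishman et al., 1992; see the account by Blum and Shapir, 1993). A complex state consists of two real states, however, and for images two states already suffice without any cancellation. Our construction uses one real state.

## 3. Cells and Their Spread

We first extend the notion of an MD cell to several state variables and higher order. The output function plays no role here.

**Definition 1 (MD cell of width $m$ and order $k$).** The cell has a state $s^p\in\mathbb R^m$, which is updated by
$$s^p=g_{int}\Big(y_\Gamma^p,\;y_{in}^p,\;\big(s^{p-ju_d}\big)_{1\le d\le D,\;1\le j\le k}\Big).$$
Here $y^p_\Gamma$ is the vector of gate activations, and $g_{int}$ is any function that is differentiable in the states. A cell of width $1$ is called *scalar*.

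Fix the inputs and gate activations. The *gradient graph* has a node $(p,i)$ for each state variable $s_i^p$. For $1\le j\le k$ it has an edge $e$ from $(p-ju_d,i)$ to $(p,i')$, whose weight $w(e)$ is the corresponding partial derivative of $g_{int}$. The weight of a path is the product of its edge weights. By the chain rule, the $(i',i)$ entry of
$$J(p,q):=\frac{\partial s^q}{\partial s^p}\in\mathbb R^{m\times m}$$
is the total weight of all paths from $(p,i)$ to $(q,i')$.

**Definition 2 (Monotone cell).** A cell is *monotone* if its edge weights are always nonnegative.

The four cells of Section 2.1 are monotone. So is every scalar first order cell with an NEG, since its edge weights are the gradients $J(p,p+u_d)$.

**Definition 3 (Spread).** Let $n\ge2$, let $B_n=\{0,\dots,n\}^D$, and let $\|J\|$ denote the largest absolute entry of $J$. For fixed inputs and gate activations put
$$G_{\max}=\max_{p\le q}\|J(p,q)\|,\qquad G_{\min}=\min_{p\le q,\ \|q-p\|_1\le n}\|J(p,q)\|,$$
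where $p,q\in B_n$. The *spread* is $R_n=G_{\max}/G_{\min}\in[1,\infty]$.

Since $J(p,p)=I$, we have $G_{\min}\le1\le G_{\max}$. A small spread therefore excludes both exploding and vanishing gradients.

**Remark 4 (Width $D$).** The first order cell $s_i^p=y_{in}^p+\sum_{d\le i}s_d^{p-u_d}$, $i=1,\dots,D$, is the $D$-dimensional form of the row and column scan. Paths of nonzero weight use the directions in increasing order, so they are unique and $R_n=1$.

## 4. Bounding Monotone Cells

Let $\psi$ be the piecewise linear function on $[0,\infty)$ with $\psi(0)=0$ and $\psi(j)=j\ln j$ at the positive integers. It is convex and nondecreasing, and it vanishes exactly on $[0,1]$. Define
$$\rho=\rho(D,m,k):=\frac mD\;\psi\Big(\frac{D}{mk}\Big). \tag{2}$$
Thus $\rho>0$ if and only if $mk<D$.

The grid $B_n$ contains $L=D(n+1)^{D-1}$ axis-parallel lines. For a line $\ell$ with end points $p$ and $p+nu_d$, put $Z_\ell=\|J(p,p+nu_d)\|$.

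**Theorem 5 (Spread of monotone cells).** For every monotone cell of dimension $D$, width $m$ and order $k$, and for all inputs and gate activations,
$$\Big(\prod_\ell Z_\ell\Big)^{1/L}\le 3D^3(n+1)^{2D-2}\,G_{\max}\,\exp(-\rho n).$$
In particular, $R_n\ge \exp(\rho n)\big/\big(3D^3(n+1)^{2D-2}\big)$.

**Proof.** See Appendix A.1. ∎

The idea is as follows. A signal that travels along a line occupies a state variable at least once every $k$ dates. Each date lies on $D$ lines and has $m$ state variables. If $mk<D$, different lines must share state variables, and at a shared variable a signal can change direction. This creates exponentially many further paths, whose weights cannot cancel.

For the Stable and Leaky cells we have $G_{\max}=1$ and $\rho=\ln D$. Their end-to-end gradients along the lines therefore have geometric mean at most $D^{-n}$, up to a polynomial factor. Allowing subexponential growth in place of the NEG does not change this rate.

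## 5. Reaching the Bound

The rate $\rho$ is attained by a cell that keeps the convex combination of Leifert et al.

**Definition 6 (MD Leaky cell of width $m$ and order $k$).** For $i=1,\dots,m$,
$$s_i^p=(1-y^p_{\phi,i})\,y^p_{in,i}+y^p_{\phi,i}\sum_{d=1}^D\sum_{j=1}^k\sum_{i'=1}^m\lambda^p_{i,d,j,i'}\,s_{i'}^{p-ju_d}.$$
Here $y^p_{\phi,i}\in(0,1)$. For each $i$, the coefficients $\lambda^p_{i,d,j,i'}$ are gate activations in $(0,1)$ divided by their sum.

**Theorem 7 (Spread of MD Leaky cells).** Fix $D,m,k$. For all gate activations of this cell, all entries of $J(p,q)$ lie in $[0,1]$. For every $n$ there are activations such that, for all $p<q$ in $B_n$ with $\|q-p\|_1\le n$, every entry of $J(p,q)$ is at least
$$\exp\big(-\rho n-C\sqrt{n\ln n}\big).$$
If $mk\ge D$ or $mk$ divides $D$, this bound can be replaced by $c\,n^{-2kD}\exp(-\rho n)$. The constants $c,C>0$ depend only on $D,m,k$.

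**Proof.** See Appendix A.2. ∎

Theorems 5 and 7 together give the exact rate.

**Corollary 8 (Optimal rate).** Let $R_n^*$ be the infimum of $R_n$ over all monotone cells of dimension $D$, width $m$ and order $k$, and over all inputs and gate activations. Then
$$\lim_{n\to\infty}\frac{\ln R_n^*}{n}=\frac mD\;\psi\Big(\frac D{mk}\Big).$$
Moreover, $R_n^*$ is polynomially bounded if and only if $mk\ge D$.

| $(m,k)$ | $(1,1)$ | $(2,1)$ | $(1,2)$ | $(1,3)$ | $(2,2)$ |
|---|---|---|---|---|---|
| $D=2$ | $\ln2$ | $0$ | $0$ | $0$ | $0$ |
| $D=3$ | $\ln3$ | $\frac23\ln2$ | $\frac13\ln2$ | $0$ | $0$ |
| $D=4$ | $\ln4$ | $\ln2$ | $\frac12\ln2$ | $\frac16\ln2$ | $0$ |

*Table 1: The optimal rate $\rho$ for small monotone cells.*

Among monotone first order cells, the width $D$ of Remark 4 is thus necessary even for subexponential spread. Among monotone scalar cells, order $D$ is necessary and sufficient.

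## 6. Allowing Negative Gates

We return to the scalar first order cell (1) with $D\ge2$ and allow forget gates in $[-1,1]$. The gate $y^p_{\phi,d}$ is the weight of the edge from $p-u_d$ to $p$. We want to keep every gate fully open and choose the signs so that the paths nearly cancel between every pair of dates.

### 6.1 The Walsh Pattern

For $t,y\in\mathbb N_0$ with binary digits $t_i$ and $y_i$, the Walsh function is $\sigma_t(y)=(-1)^{\sum_i t_iy_i}$.

**Definition 9 (Walsh pattern and lift).** For $D=2$, each horizontal edge $(x,y)\to(x+1,y)$ has weight $1$, and each vertical edge $(x,y)\to(x,y+1)$ has weight
$$\sigma_{x+y}(y)\,\sigma_{x+y}(y+1).$$
Any planar pattern of weights has a *lift* to dimension $D$. For $d<D$ let
$$P_d(p)=(p_d,\;p_{d+1}+\dots+p_D).$$
This map sends an edge in direction $c$ to a horizontal edge if $c=d$, to a vertical edge if $c>d$, and to a point if $c<d$. The lifted weight of an edge is the product of the weights of its image edges. The Walsh pattern in dimension $D$ is the lift of the planar one.

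**Theorem 10 (Gradient of the Walsh pattern).** Let the forget gates of (1) follow the Walsh pattern. Let $p\le q$ and $\Delta=q-p$. For $D=2$,
$$|J(p,q)|\le\min(\Delta_1,\Delta_2)+1.$$
For every $D\geq2$ we have $|J(p,q)|\le\prod_{d<D}(\Delta_d+1)$. Along axis-parallel lines, $|J(p,q)|=1$.

**Proof.** See Appendix A.3. ∎

On a $100\times100$ image with all forget gates equal to $1$, the largest gradient is $\binom{198}{99}>10^{58}$. With the Walsh signs it is at most $100$.

Some gradients of the Walsh pattern cancel to zero. A small perturbation moves all of them away from zero at once.

**Theorem 11 (Polynomial spread with one real state).** Let $K=(D-1)n+1$. There are forget gates in $[-1,1]$ such that the cell (1) satisfies
$$(8K^5)^{-(D-1)}\le|J(p,q)|\le(2K)^{D-1}\qquad\text{for all }p\le q\text{ in }B_n.$$
In particular, $R_n\le(16K^6)^{D-1}$.

**Proof.** See Appendix A.4. ∎

To obtain activations in the range of $\tanh$, multiply all gates by $n/(n+1)$. This multiplies each gradient by a factor between $\exp(-D)$ and $1$.

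### 6.2 Limits of Negative Gates

The construction has three drawbacks: the spread is unbounded, gradients may exceed $1$, and the pattern is not periodic. The next theorem addresses each of them.

**Theorem 12 (Scalar first order cells).** Consider any scalar first order cell of dimension $D\ge2$, not necessarily monotone, with any inputs and gate activations.

1. The spread satisfies $R_n\ge n\big/\big(5(1+\log_2n)^2\big)$.
2. If $G_{\max}\le1$, then $G_{\min}\le0.94^{(n-3)/18}$.
3. If the edge weights on $\mathbb N_0^D$ are $\pm1$ and have period $P$ in every coordinate, then for every $t\ge1$ there are $p<q$ with $\|q-p\|_1=t$ and $|J(p,q)|\ge2^{t/(2P^2)}/(t+1)$.

**Proof.** See Appendix A.5. ∎

For scalar first order cells with $D\ge2$, each end of the NEG interval $[0,1]$ thus forces exponential spread on its own. The lower end does so by Theorem 5, and the upper end by Theorem 12. When both are relaxed, the best spread is $n^{\Theta(1)}$.

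## 7. Conclusion

We determined the exponential rate at which monotone MD cells lose the dependencies between all pairs of dates. The rate is zero exactly when width times order reaches the dimension. With negative forget gates, a single real state of first order achieves polynomial spread in every dimension.

These results concern the truncated gradient, and the constructions prescribe the gates as functions of the date. We have not shown that training finds such gates, and we ran no experiments. Two questions remain open. For signed scalar first order cells in the plane, the optimal exponent of the spread lies between $1$ and $6$. We also do not know whether some pattern of gates $\pm1$ keeps all gradients bounded by a constant.

## Appendix A. Proofs

### A.1 Proof of Theorem 5

The proof uses the standard Gibbs variational inequality, applied to a random walk that mixes the flows along the lines.

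We may assume that every $Z_\ell$ is positive. Choose nodes $a_\ell$ and $b_\ell$ at the two ends of $\ell$ such that the paths from $a_\ell$ to $b_\ell$ have total weight $Z_\ell$. These paths stay on $\ell$. Each edge lies on exactly one line, and each node lies on exactly $D$ lines. We write $e^-$ and $e^+$ for the tail and head of $e$. Terms with coefficient zero in front of a logarithm are omitted.

**One random path per line.** Draw a path $\pi$ from $a_\ell$ to $b_\ell$ with probability $w(\pi)/Z_\ell$. For an edge $e$ on $\ell$, let $f(e)$ be the probability that this path uses $e$. Let
$$f_\ell(v)=\sum_{e\text{ on }\ell,\ e^-=v}f(e)\in[0,1].$$
If $h(v)$ is the total weight of the paths from $v$ to $b_\ell$, then $f(e)/f_\ell(e^-)=w(e)h(e^+)/h(e^-)$ whenever $f(e)>0$. The product of these ratios along $\pi$ telescopes to $w(\pi)/Z_\ell$. Taking logarithms and expectations gives
$$\ln Z_\ell=\sum_{e\text{ on }\ell}f(e)\ln\frac{w(e)\,f_\ell(e^-)}{f(e)}. \tag{3}$$

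**A walk that changes lines.** Put $F(v)=\sum_\ell f_\ell(v)$. Let $\alpha(v)$ and $\beta(v)$ be the numbers of lines with $a_\ell=v$ and with $b_\ell=v$. The expected number of the $L$ paths that visit $v$ is
$$N(v)=\alpha(v)+\sum_{e^+=v}f(e)=\beta(v)+F(v).$$
Start a walk at $v$ with probability $\alpha(v)/L$. At a node $v$, it follows an outgoing edge $e$ with probability $f(e)/N(v)$ and stops with probability $\beta(v)/N(v)$. By induction along the acyclic graph, it visits $v$ with probability $N(v)/L$ and uses $e$ with probability $f(e)/L$.

Let $\nu$ be the law of its path. Since $N\ge F$,
$$\nu(\pi)\le\prod_{e\in\pi}\frac{f(e)}{F(e^-)}.$$
Every path in the support of $\nu$ joins one of at most $L$ start nodes to one of at most $L$ end nodes. All weights are nonnegative, so these paths have total weight at most $L^2G_{\max}$. Jensen's inequality and (3) give
$$
\begin{aligned}
\ln(L^2G_{\max})&\ge\sum_\pi\nu(\pi)\ln\frac{w(\pi)}{\nu(\pi)}\ \ge\ \frac1L\sum_ef(e)\ln\frac{w(e)F(e^-)}{f(e)}\\
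&=\frac1L\sum_\ell\ln Z_\ell+\frac1L\sum_v\sum_{\ell}f_\ell(v)\ln\frac{F(v)}{f_\ell(v)}.
\end{aligned}\tag{4}
$$

**The cost of sharing nodes.** On $[0,1]^D$ define $\Phi(x)=\sum_dx_d\ln(\|x\|_1/x_d)$. This function is concave, because $(a,b)\mapsto a\ln(b/a)$ is concave. At a vertex $X\in\{0,1\}^D$ it equals $\psi(\|X\|_1)$. Write $x=\mathbb EX$ for a random vertex $X$. Then
$$\Phi(x)\ge\mathbb E\,\Phi(X)=\mathbb E\,\psi(\|X\|_1)\ge\psi(\|x\|_1).$$
Hence the last term of (4) is at least $\frac1L\sum_v\psi(F(v))$.

Each of the $L$ paths has at least $n/k$ edges, so $\sum_vF(v)\ge Ln/k$. The number of nodes is $Lm(n+1)/D$. The function $\psi$ is convex and nondecreasing, and its slope on $[0,D]$ is at most $1+\ln D$. Therefore
$$\frac1L\sum_v\psi(F(v))\ge\frac{m(n+1)}D\,\psi\Big(\frac D{mk}\cdot\frac n{n+1}\Big)\ge(n+1)\rho-\frac{1+\ln D}k\ge n\rho-\ln(3D).$$
Inserting this into (4) gives
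$$\Big(\prod_\ell Z_\ell\Big)^{1/L}\le3DL^2G_{\max}\exp(-\rho n),$$
which is the first claim. The second follows from $Z_\ell\ge G_{\min}$. ∎

### A.2 Proof of Theorem 7

The weights that enter a node are positive and sum to less than $1$. Induction over $q$ shows that all entries of $J(p,q)$ lie in $[0,1]$. Each entry is also at least the weight of any single path between its two nodes, so it suffices to find one heavy path.

**Lanes.** Let $M=mk$, and call $t(p)=\sum_dp_d$ the *time* of $p$. The *lane* of the node $(p,i)$ is the pair $(t(p)\bmod k,\ i)$. Number the lanes $0,\dots,M-1$.

Fix an integer $\tau\ge1$, and call $\lfloor t/\tau\rfloor$ the *epoch* of $t$. At time $t$, assign direction $d$ to lane number
$$\big((d+\lfloor t/\tau\rfloor)\bmod D\big)\bmod M.$$
Let $a_d(t)$ be the number of directions that are assigned to this lane at time $t$.

Write $D=aM+r$ with $0\le r<M$. At all times, the first $r$ lanes receive $a+1$ directions and the others receive $a$. During $D\tau$ consecutive times, $(d+\lfloor t/\tau\rfloor)\bmod D$ takes each value $\tau$ times. The sum of $\ln a_d(t)$ over these times is therefore
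$$\tau\big(r\psi(a+1)+(M-r)\psi(a)\big)=\tau M\psi(D/M)=D\tau k\rho.$$
For any interval $I$ of times it follows that
$$\frac1k\sum_{t\in I}\ln a_d(t)\le\rho|I|+D\tau\ln D. \tag{5}$$

**Gates.** Put $\eta=1/(n+1)$ and set all forget gates to $1-\eta$. Call the connection from $(p-ku_d,i)$ to $(p,i)$ *main* if, at time $t(p)$, direction $d$ is assigned to the lane of $(p,i)$.

At a node with main connections, divide a $\lambda$-mass of $1-\eta$ equally among them, and divide the remaining mass $\eta$ equally among all $DM$ connections. At other nodes, use equal coefficients. All coefficients are positive, so the gate activations $\lambda/2\in(0,1)$ realize them.

Every edge now has weight at least $\kappa:=\eta(1-\eta)/(DM)$. A main edge in direction $d$ that ends at time $t$ has weight at least $(1-\eta)^2/a_d(t)$.

**A heavy path.** Let $p<q$ with $\|q-p\|_1\le n$. Consider the route of unit steps from $p$ to $q$ that uses the directions in increasing order. Give each step the time of its end point. Cut the route into maximal pieces of constant direction and epoch. There are at most $D+1+n/\tau$ pieces.

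A piece of length $T$ in direction $d$ can be traversed from any state index to any other as follows. If $T\le2k$, use edges of length one. Otherwise:

1. Use between $1$ and $k$ edges of length one to enter the lane of $d$.
2. Follow main edges until between $1$ and $k$ steps remain.
3. Finish with edges of length one.

In both cases the weight is at least $\kappa^{2k}(1-\eta)^{2T}a_d^{-T/k}$, where $a_d$ is the value of $a_d(t)$ on the piece.

Concatenate the pieces, and apply (5) once for each direction. Since $(1-\eta)^n\ge\exp(-1)$, the resulting path $\pi$ satisfies
$$-\ln w(\pi)\le\rho n+D^2\tau\ln D+2+2k\Big(D+1+\frac n\tau\Big)\ln\frac1\kappa.$$
The choice $\tau=\lceil\sqrt{n\ln n}\,\rceil$ proves the first bound.

If $M\ge D$ or $M$ divides $D$, then $a_d(t)=\exp(k\rho)$ for all $d$ and $t$. Take $\tau>Dn$, so that there are at most $D$ pieces. Then $w(\pi)\ge\kappa^{2kD}\exp(-\rho n-2)$, which proves the second bound. ∎

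### A.3 Proof of Theorem 10

The argument adapts the dyadic factorization behind Leja sequences on the unit circle (see Białas-Cież and Calvi, 2012). Real signed shift matrices, which need not commute, take the place of the complex roots of unity.

**Transfer matrices.** Let $D=2$, and index the dates on the antidiagonal $x+y=t$ by $y$. All matrices below are indexed by $\mathbb N_0$. Let $S$ be the shift with entries $S_{y+1,y}=1$. Put
$$\Sigma_t=\operatorname{diag}(\sigma_t(y))_y,\qquad N_t=\Sigma_tS\Sigma_t,\qquad T_t=I+N_t.$$
Let $p=(x,y)\le q=(x',y')$ have times $t=x+y$ and $t'=x'+y'$. By Definition 9,
$$J(p,q)=(T_{t'-1}\cdots T_t)_{y',y}.$$

**Dyadic blocks.** The only nonzero entries of $N_t^{2^j}=\Sigma_tS^{2^j}\Sigma_t$ are $\sigma_t(y+2^j)\sigma_t(y)$, in position $(y+2^j,y)$. The numbers $y$ and $y+2^j$ agree in the binary digits below $j$ and differ in digit $j$. So $N_t^{2^j}$ does not depend on the digits of $t$ below $j$, and it changes sign when digit $j$ of $t$ is flipped.

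We may thus write $Q_{j,b}=N_t^{2^j}$ for $b=\lfloor t/2^j\rfloor$, and we have
$$Q_{j,2b+1}=-Q_{j,2b},\qquad Q_{j,2b}^2=Q_{j+1,b}.$$
We claim that
$$T_{(b+1)2^j-1}\cdots T_{b2^j}=I+\epsilon_jQ_{j,b}, \tag{6}$$
where $\epsilon_0=1$ and $\epsilon_j=-1$ for $j\ge1$. For $j=0$ this is the definition of $T_b$. The induction step is
$$(I+\epsilon_jQ_{j,2b+1})(I+\epsilon_jQ_{j,2b})=I-Q_{j,2b}^2=I-Q_{j+1,b}.$$

**Arbitrary intervals.** If $t=0$, put $t^*=0$. Otherwise let $t^*\in[t,t']$ be divisible by the highest possible power $2^h$. In this case $t^*\pm2^h$ are divisible by $2^{h+1}$, so both $t^*-t$ and $t'-t^*$ are less than $2^h$.

Expand these two lengths in binary. Lay off the corresponding blocks from $t^*$ outwards, in decreasing size. This splits each of $[t,t^*)$ and $[t^*,t')$ into blocks $[b2^j,(b+1)2^j)$ of pairwise different lengths.

By (6), the product of the transfer matrices over either interval is a product of factors $I\pm Q_{j,b}$ with different $j$. Each term of its expansion is a signed shift by a sum of distinct powers of two. Different terms have different shifts. Hence all entries of both products lie in $\{-1,0,1\}$.

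Finally, $J(p,q)=\sum_rJ(p,r)J(r,q)$, where $r$ runs over the dates of time $t^*$ with $p\le r\le q$. There are at most $\min(\Delta_1,\Delta_2)+1$ such dates, and each term has modulus at most $1$.

**Lifting.** Write a path from $p$ to $q$ in dimension $D$ as a word in the letters $1,\dots,D$. Its image under $P_d$ records which of the letters $\ge d$ are equal to $d$. Any $D-1$ planar paths, the $d$-th running from $P_d(p)$ to $P_d(q)$, arise from exactly one word. This word is recovered by inserting the letters in the order $D,D-1,\dots,1$.

The weight of the word is the product of the weights of its images. For the lift of any planar pattern with gradients $J_2$, we therefore have
$$J(p,q)=\prod_{d=1}^{D-1}J_2\big(P_d(p),P_d(q)\big). \tag{7}$$
This gives the bound for general $D$. Two dates on an axis-parallel line are joined by one path, which has weight $\pm1$. ∎

### A.4 Proof of Theorem 11

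Each $P_d$ maps $B_n$ into $\{0,\dots,K-1\}^2$. By (7), it suffices to find weights in $[-1,1]$ on this square whose gradients $J'$ satisfy
$$\frac1{8K^5}\le|J'(p,q)|\le2K\qquad\text{for all }p\le q.$$
Let $\eta=1/(2K^3)$. Start from the Walsh pattern and multiply the weight of each vertical edge $e$ by a factor $\theta_e\in[1-\eta,1]$.

**Upper bound.** Let $W$ and $W'$ be the weighted adjacency matrices before and after the change. They are nilpotent, and the gradients are the entries of $G=(I-W)^{-1}$ and $G'=(I-W')^{-1}$. We have
$$G'=G+G(W'-W)G'.$$
Theorem 10 gives $\|G\|\le K$. The matrix $W'-W$ has at most $K^2$ nonzero entries, each of modulus at most $\eta$. Thus $\|G'\|\le K+K^3\eta\|G'\|$, and so $\|G'\|\le2K$ for every choice of the factors.

**Lower bound.** A product of at most $K$ factors is at least $1-K\eta\ge\frac12$. This settles all pairs in a common row or column.

Let $p=(x,y)$ and $q=(x',y')$ with $x<x'$ and $y<y'$. Their *corner edge* is $e\colon(x',y)\to(x',y+1)$. Exactly one path from $p$ to $q$ uses it. Therefore
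$$J'(p,q)=c_1\theta_e+c_0,\qquad|c_1|\ge\tfrac12,$$
where $c_0$ and $c_1$ depend only on the other vertical edges in the rectangle between $p$ and $q$. The tail $(x'',y'')$ of each such edge satisfies $x''-y''<x'-y$.

Choose the factors one at a time, in increasing order of this difference of the tail's coordinates. When $e$ is reached, $c_0$ and $c_1$ are already fixed for every pair with corner edge $e$. There are fewer than $K^2$ such pairs.

The open intervals of radius $\eta/(2K^2)$ around their roots $-c_0/c_1$ have total length less than $\eta$. So we can choose $\theta_e\in[1-\eta,1]$ outside all of them. Each of these pairs then satisfies
$$|J'(p,q)|\ge\frac{\eta}{4K^2}=\frac1{8K^5},$$
and later choices do not affect it. ∎

### A.5 Proof of Theorem 12

Paths between two dates of a coordinate plane stay in that plane, so we may assume $D=2$.

**Part 1.** Write $R=R_n$. We may assume $R\le n$. Put
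$$\alpha(x)=J\big((0,0),(x,0)\big),\qquad\beta(x)=J\big((0,1),(x,1)\big).$$
For $0\le x\le n$, their moduli lie in $[G_{\min},G_{\max}]$. Let $v(x)$ be the weight of the edge $(x,0)\to(x,1)$, and put
$$H(x)=\sum_{z<x}\frac{\alpha(z)v(z)}{\beta(z)}.$$
Summing over the position of the vertical step gives, for $1\le x<x'\le n$,
$$J\big((x,0),(x'-1,1)\big)=\frac{\beta(x'-1)}{\alpha(x)}\big(H(x')-H(x)\big). \tag{8}$$

Sort the indices $x\in\{1,\dots,n\}$ into classes by the integer parts of $\log_2(|\alpha(x)|/G_{\min})$ and $\log_2(|\beta(x-1)|/G_{\min})$. There are at most $(1+\log_2R)^2$ classes. Within one class, $A\le|\alpha(x)|<2A$ and $B\le|\beta(x-1)|<2B$ for some $A,B>0$. By (8), any two of its members satisfy
$$\frac{A\,G_{\min}}{2B}\le|H(x')-H(x)|\le\frac{2A\,G_{\max}}B.$$
The values of $H$ are real, so the class has at most $4R+1\le5R$ members. Hence
$$n\le5R(1+\log_2R)^2\le5R(1+\log_2n)^2.$$

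**Part 2.** Edge weights are gradients, so they have modulus at most $1$. Suppose that in some block of $3\times3$ dates all twelve edges have modulus at least $0.94$.

The two paths around each unit square must then have opposite signs, because $2\cdot0.94^2>1$. The six paths across the block have $0,1,2,2,3,4$ unit squares below them. So four of them have one sign and two have the other. The gradient across the block has modulus at least $4\cdot0.94^4-2>1$, which is a contradiction.

Each of $\lfloor(n+1)/3\rfloor^2$ disjoint blocks therefore contains an edge of modulus below $0.94$. One of the $2(n+1)$ lines contains at least
$$\frac{(n-1)^2}{18(n+1)}\ge\frac{n-3}{18}$$
such edges. The gradient between its end points is the product of its edge weights, which gives the claim.

**Part 3.** On the torus $(\mathbb Z/P\mathbb Z)^2$, the horizontal and vertical steps define signed permutation matrices $U$ and $V$ of size $P^2$. The polynomial $\det(U+zV)$ has degree $P^2$, and its constant and leading coefficients are $\pm1$. By Parseval's identity, its modulus is at least $\sqrt2$ at some $z$ with $|z|=1$.

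For this $z$, the spectral radius of $U+zV$ is at least $2^{1/(2P^2)}$. So some column of $(U+zV)^t$ has $\ell^1$-norm at least $2^{t/(2P^2)}$. If $p$ represents the index of this column, that norm is at most
$$\sum_{j=0}^t\big|J\big(p,\,p+(t-j,j)\big)\big|.$$
One of these $t+1$ terms is as large as claimed. ∎
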